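# An exponential separation between trained and frozen features in infinitely deep and wide ResNets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare two gradient flows for a ResNet of infinite depth and width. The first trains all the weights of the residual blocks and is the Conditional Optimal Transport gradient flow of Barboni, Peyré and Vialard. The second freezes the inner weights. Local convergence analyses do not distinguish between them. We prove that, when the initial risk is large, their training times can be exponentially far apart. For Gaussian Fourier features and random data in dimension $d$, the frozen network needs time $\exp(d^{\Omega(1)})$, while the fully trained network converges to zero risk at a rate that is an absolute constant. The slowdown is caused neither by limited expressivity nor by the conditioning at initialization. We find an exact self-similar solution of the frozen dynamics, which shows that training itself creates vanishing gradients and concentrates in the last layers. This happens when the kernel correlation decays below $1/3$, and this threshold is sharp. For trained features, we derive Polyak-Łojasiewicz inequalities far from the initialization from symmetries that freezing destroys. For blocks made of localized units, the separation holds for every finite set of distinct inputs and all large labels.

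*Keywords:* Residual neural networks, feature learning, vanishing gradients, Polyak-Łojasiewicz inequality, mean-field analysis.

## 1 Introduction

Skip connections make very deep networks trainable [He+16], and in the limit of infinite depth a ResNet becomes a Neural ODE (NODE) [Che+18]. Barboni, Peyré and Vialard studied two models of its training. In [BPV22], each block is a linear combination of fixed features. In [BPV24], the features are trained too, and training is a gradient flow for the Conditional Optimal Transport (COT) distance.

Both works prove convergence when the initial risk is small, through a local Polyak-Łojasiewicz (P-Ł) inequality. The proof in [BPV24] uses only the gradient with respect to the outer weights, so it treats the motion of the features as an error term. Its conclusion asks whether this motion can be exploited instead. We show that it can, and that it makes the difference between bounded and exponential training time.

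**Notations.** We write $|\cdot|$ for Euclidean and operator norms and $|\cdot|_F$ for the Frobenius norm. Depth is $s\in[0,1]$, and a dot denotes the derivative in the training time $t$. The positive constants $c,C$ may change from line to line.

### 1.1 Mean-field NODEs and supervised learning

Consider data $(x_i,y_i)\in\mathbb R^d\times\mathbb R^{d'}$, $1\le i\le N$, with separation $\delta=\min_{i\ne j}|x_i-x_j|>0$. We use the lifted architecture of [BPV24, Sec. 4.4]. States lie in $\mathbb R^{d+d'}$, the embedding is $Ax=(x,0)$ and the readout is $B(x,h)=h$.

Let $\sigma\in C^2(\mathbb R)$ satisfy $|\sigma|,|\sigma'|,|\sigma''|\le1$. Let $(w^0,b^0)\in\mathbb R^{d+d'}\times\mathbb R$ have a law $\nu$ with finite second moment, and let $\mathbb E$ denote integration against $\nu$. A parameter is an element $\omega=(u,w,b)$ of $L^2(ds\otimes\nu)$, whose norm we denote by $\|\cdot\|$. It defines the residuals $F_s(z)=\mathbb E[u\,\sigma(w\cdot z+b)]$ and the states

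$$\partial_s z_i=F_s(z_i),\qquad z_i(0)=Ax_i. \tag{1}$$

The outputs are $h_i=Bz_i(1)$, the errors are $r_i=y_i-h_i$, and the risk is $L=\frac12\sum_i|r_i|^2=\frac12|r|^2$. With $a_i=w\cdot z_i+b$, the adjoint variables solve

$$\partial_s q_i=-DF_s(z_i)^\top q_i=-\mathbb E[(u\cdot q_i)\sigma'(a_i)w],\qquad q_i(1)=B^\top r_i. \tag{2}$$

**Definition 1 (Full and frozen flows).** Both flows start from the FixUp initialization $\omega_0=(0,w^0,b^0)$. The *full flow* is

$$\dot u=\sum_i\sigma(a_i)q_i,\qquad (\dot w,\dot b)=\sum_i(u\cdot q_i)\sigma'(a_i)(z_i,1). \tag{3}$$

The *frozen flow* replaces the second equation by $(\dot w,\dot b)=0$.

Both flows are globally well posed (Appendix A) and satisfy

$$\dot L=-\|\dot\omega\|^2. \tag{4}$$

For the full flow, the law $\mu_t$ of $(s,\omega_t)$ is a gradient flow in the sense of [BPV24], with time accelerated by a factor $N$ because our risk is a sum. The COT distance between $\mu_t$ and $\mu_{t'}$ is at most $\|\omega_t-\omega_{t'}\|$.

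In [BPV24], convergence is enforced by multiplying the output by a large factor. Up to a change of time, this amounts to making the labels small. We study the opposite regime.

### 1.2 Main result

We call *Gaussian features* the choice $\sigma=\cos$ with independent $w^0\sim\mathcal N(0,\mathrm{Id})$ and $b^0\sim\mathcal U([0,\pi])$. This is one of the examples treated in [BPV24].

**Theorem 1.** *There is an absolute constant $a>0$ such that the following holds for large $d=d'$. Let $N\le d^a$ and $Y=d^a$. Draw independently $x_i\sim\mathcal N(0,\mathrm{Id})$ and $y_i$ uniform on the sphere of radius $Y$. With Gaussian features and probability at least $1-e^{-d^{1/3}}$:*

1. *the frozen flow satisfies $L(t)\ge L(0)/4$ for all $t\le e^{Y/10}$;*
2. *the full flow satisfies $L(t)\le2L(0)e^{-t/32}$ for all $t\ge0$, and $\mu_t$ converges to a global minimizer.*

On these data the initial kernel matrix is almost $\frac12\mathrm{Id}$. A network of depth one with the same frozen features therefore also converges at a constant rate. The slowdown comes from depth, and feature learning removes it.

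### 1.3 Related works and contributions

**Convergence of infinitely deep ResNets.** The optimality results of [Lu+20, Din+22] assume that the flow converges. The results of [BPV22, BPV24, MWSB23], and their recent counterpart for Transformers [BHFP26], are local. For elliptic control systems, Gassiat and Suciu [GS24] prove global convergence from a P-Ł inequality that degenerates with the norm of the control. The resulting upper bound on the training time is exponential in the initial error. We show that exponential times do occur.

**Lazy blocks and feature learning.** Chizat [Chi25] distinguishes a regime where the blocks stay nonlinear in their parameters from a "lazy ODE" regime where they become linear, as they are in the frozen flow. Experiments in [Dey+25] favor the former. The lifted architecture with Gaussian weights also arises as a large-scale limit of ResNets [CCM26]. Separations between networks and kernel methods such as [YS19, AL19] rest on approximation or sample complexity. Ours is purely dynamical, and the frozen ResNet is itself a nonlinear model.

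**Exact solutions, lower bounds and symmetries.** Deep linear networks have exactly solvable training dynamics [SMG14] and can require time exponential in their depth [Sha19]. The use of symmetries to constrain gradients is classical [Kun+21]. We also adapt the monotonicity of the normalized margin from [LL20] and the deficiency margin argument from [Aro+19]. Convergence with feature learning on linearly independent inputs was proved for networks of finite depth in [CVB22, Mac+22].

**Contributions.** In Section 2, we solve the frozen flow for one sample and identify the threshold $1/3$ (Theorem 2). We then show that this solution governs all sufficiently separated datasets for an exponentially long time (Theorem 3). In Section 3, we prove fast convergence of the full flow for symmetric datasets (Theorem 4), for nearly orthogonal datasets (Theorem 5), and for arbitrary datasets when the units are localized (Theorem 6). None of these results assumes a small initial risk.

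## 2 Gradient flow with frozen features

In this section $\sigma=\cos$, the law of $w^0$ is isotropic, and $b^0\sim\mathcal U([0,\pi])$ is independent of $w^0$. Set $k(|z|)=\mathbb E\cos(w^0\cdot z)$. The feature kernel is $\frac12k(|z-z'|)$. We accelerate time by a factor $2$ and write $v_t(s,\cdot)$ for the residuals. The frozen flow becomes

$$\partial_t v_t(s,z)=\sum_i k(|z-z_i(t,s)|)\,q_i(t,s),\qquad v_0=0. \tag{5}$$

This is the gradient flow of $L$ on $L^2([0,1],H)$, where $H$ is the reproducing kernel Hilbert space with kernel $k\,\mathrm{Id}$. It is the model of [BPV22].

**Assumption 1.** The function $z\mapsto k(|z|)$ is $C^4$, and $k$ is nonnegative and nonincreasing on $[0,\infty)$.

This covers the Gaussian kernel, smooth Matérn kernels and smooth compactly supported Wendland kernels [Wen04]. Put $K=\sup|k'|$, $\beta=k(\infty)$ and $\hat k(\kappa)=\int_0^\infty e^{-\kappa\xi}k(\xi)\,d\xi$. We call $\kappa>0$ *admissible* if

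$$3\kappa\hat k(\kappa)<1.$$

The function $\kappa\hat k(\kappa)$ is nondecreasing and tends to $\beta$ at $0$. Hence an admissible $\kappa$ exists exactly when $\beta<1/3$. For the Gaussian kernel, $\hat k\le\sqrt{\pi/2}<4/3$, so $\kappa=1/4$ is admissible. In this section, constants depend only on $k$ and $\kappa$.

### 2.1 An exact solution

The solution for one sample is built from a profile that does not depend on the label. Extend $k$ evenly and consider, with $\chi(0)=0$ and $\rho(0)=1$,

$$\begin{aligned}
\chi'(\theta)&=\int_0^1\rho(\theta\tau)\,k\big(\chi(\theta)-\chi(\theta\tau)\big)\,d\tau,\\
\rho'(\theta)&=-\rho(\theta)\int_0^1\rho(\theta\tau)\,k'\big(\chi(\theta)-\chi(\theta\tau)\big)\,d\tau.
\end{aligned}$$

The right-hand sides are locally Lipschitz functionals of the restriction of $(\chi,\rho)$ to $[0,\theta]$. Picard iteration gives a unique maximal solution on some $[0,\theta_*)$, which is unbounded if $\theta_*<\infty$. The equations show successively that $\rho>0$, $\chi'>0$ and $\rho'\ge0$.

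Define $f$ on the range of $\chi$ by $f(\chi(\theta))=\rho(\theta)/\chi'(\theta)$, and set

$$U(\xi)=\int_0^\xi f,\qquad V(\xi)=\int_0^\xi k(\xi-\tau)f(\tau)\,d\tau,\qquad G(\xi)=-\int_0^\xi k'(\xi-\tau)f(\tau)\,d\tau.$$

A change of variables gives, at $\xi=\chi(\theta)$,

$$U=\int_0^\theta\rho,\qquad V=\theta\chi',\qquad G=\theta\rho'/\rho,\qquad fV=\theta\rho. \tag{6}$$

Hence $(fV)'=f(1+G)$. Since also $V'=f-G$, we obtain for $\xi>0$

$$Vf'=f(1+2G-f),\qquad (fV^2)'=fV(1+f). \tag{7}$$

**Lemma 1 (Growth of the profile).** *The range of $\chi$ is $[0,\infty)$, and $1\le f\le1+2KU\le e^{2K\xi}$. Moreover:*

1. *If $\kappa$ is admissible, then on $[1,\infty)$ the functions $f,U,V$ are within constant factors of each other and are at least $ce^{\kappa\xi}$.*
2. *If $\beta>1/3$, then $f(\xi)\le C(1+\xi)^C$.*

*Proof.* Since $\rho$ is nondecreasing and $k\le1$, we have $\chi'\le\rho$, so $f\ge1$. We have $f(0)=1$ and $G\le KU$. By (7), $f$ decreases wherever $f>1+2KU$. Thus $U'=f\le1+2KU$, and Grönwall's lemma gives the last bound.

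If $\chi$ were bounded, then $\theta\le U$ and $\theta\rho=fV\le fU$ would be bounded. So $\theta_*$ would be finite and the solution bounded, contradicting maximality.

*Part 1.* Let $S(\xi)=\int_0^\xi f^{3/2}$. By (7), $(f^{1/2}V)'=\frac12f^{1/2}(1+f)$, whence

$$f^{1/2}V\ge S/2. \tag{8}$$

Fix $X>0$, and put $g=fe^{-\kappa\xi}$ and $J=\int_0^Xg^{3/2}$. The function $Ve^{-\kappa\xi}$ is the convolution on the half-line of $g$ with $ke^{-\kappa\xi}$. Hölder's and Young's inequalities, then (8) and an integration by parts, give

$$\hat k(\kappa)J\ \ge\ \int_0^Xf^{1/2}Ve^{-3\kappa\xi/2}\,d\xi\ \ge\ \frac{J-S(X)e^{-3\kappa X/2}}{3\kappa}.$$

Therefore, for $\xi\le X$,

$$S(X)e^{-3\kappa X/2}\ \ge\ \big(1-3\kappa\hat k(\kappa)\big)J\ \ge\ c\,S(\xi)e^{-3\kappa\xi/2}. \tag{9}$$

Hölder's inequality on unit intervals and (9) yield

$$U(X)\le\sum_{0\le j\le X}S(X-j)^{2/3}\le CS(X)^{2/3}.$$

Together with (8), this gives $fV^2\ge S^2/4\ge cU^3$. On $[1,\infty)$ we also have $f\le CU$ and $V\le U$, so the three functions are comparable. Their cubes are at least $cS^2$, and (9) with $\xi=1$ gives the exponential lower bound.

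*Part 2.* We have $V\ge\beta U$ and $U\ge\xi$. By (7),

$$(\log fV^2)'\le\frac1{\beta\xi}+\frac{U'}{\beta U}.$$

Thus $U'=f\le C\xi^{1/\beta}U^{1/\beta-2}$ on $[1,\infty)$. Since $1/\beta-2<1$, both $U$ and $f$ grow at most polynomially. ∎

**Theorem 2 (Exact training dynamics).** *Suppose Assumption 1 holds. Consider one sample $(x,y)$, with $Y=|y|>0$ and $e=B^\top y/Y$. Let $X$ solve*

$$f(X)\dot X=Y-X,\qquad X(0)=0, \tag{10}$$

*and put $\theta(t)=\chi^{-1}(X(t))$ and $\xi_s=\chi(s\theta(t))$. The solution of (5) is*

$$v_t(s,z)=\frac es\int_0^{\xi_s}k(|z-Ax-\xi e|)f(\xi)\,d\xi,\qquad z(t,s)=Ax+\xi_se,\qquad q(t,s)=\dot\theta\,\rho(s\theta)e. \tag{11}$$

*It satisfies $0<Y-X(t)\le Y\exp(-te^{-2KY})$. If $\beta>1/3$, the rate $e^{-2KY}$ can be replaced by $c(1+Y)^{-C}$. If $\beta<1/3$ and $\kappa$ is admissible, then for all $t\ge0$ and $s<1$,*

$$X(t)\le\frac{\log(1+Yt)}\kappa+C,\qquad \xi_s\le\frac1\kappa\log\frac1{1-s}+C,\qquad \frac{|q(t,0)|}{|q(t,1)|}\le Ce^{-2\kappa X(t)}. \tag{12}$$

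*Proof.* At the point $z(t,s)$, (6) gives

$$v=\frac{V(\xi_s)}s\,e=\theta\chi'(s\theta)e,\qquad Dv=-\frac{G(\xi_s)}s\,ee^\top=-\theta\frac{\rho'(s\theta)}{\rho(s\theta)}ee^\top.$$

So $z$ and $q$ solve the differential equations (1) and (2). The terminal condition holds because $\dot\theta\rho(\theta)=f(X)\dot X=Y-X$. Finally, $s^{-1}f(\xi_s)\dot\xi_s=\dot\theta\rho(s\theta)$, which gives (5).

The convergence rates follow from (10) and the upper bounds on $f$.

Suppose that $\kappa$ is admissible. Equation (10) implies $U(X(t))\le Yt$, and Lemma 1 gives the first bound in (12). By (6), $d\theta/\theta=d\xi/V$. Hence $\theta_*<\infty$, and whenever $\xi_s\ge1$,

$$1-s\le\log\frac1s=\int_{\xi_s}^X\frac{d\xi}V\le Ce^{-\kappa\xi_s}.$$

This is the second bound. The ratio in the third is $1/\rho(\theta)=\theta/(fV)(X)$. It is at most $1$, and Lemma 1 bounds it when $X\ge1$. ∎

**Remark (Vanishing gradients).** Each update adds a bump to the residual at the current state, and the state then moves forward. The state therefore always sits on the descending side of the earlier bumps, where the flow contracts. This contraction damps the gradient of all preceding layers. By (12), however long the network is trained, any displacement beyond $Y/2$ is produced by a fraction $Ce^{-\kappa Y/2}$ of the layers.

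For several samples, let $\bar v^i$ and $\bar z_i$ denote the solution (11) for sample $i$ alone, with $\bar v^i=0$ if $y_i=0$. The state $\bar z_i$ stays in the segment $I_i=\{x_i\}\times[0,y_i]$, and these segments are at mutual distance at least $\delta$. Direct substitution gives the following.

**Corollary 1.** *If $k$ vanishes on $[\delta,\infty)$, the solution of (5) is $\sum_i\bar v^i$. In particular, for arbitrary labels, $|h_i(t)|\le C\log(2+|y_i|t)$.*

### 2.2 Stability for the Gaussian kernel

With the Gaussian kernel the samples interact, and we must control this interaction for an exponentially long time. This is possible because the negative part of the Hessian decays like $1/t$ along (11). Write $L_i=\frac12|r_i|^2$ and

$$[\zeta]_i^2=\int_0^1\Big(|\zeta(s,\bar z_i)|^2+|D\zeta(s,\bar z_i)|^2\Big)ds.$$

**Lemma 2.** *Let $k(\xi)=e^{-\xi^2/2}$ and $|y_i|\le Y$. For all $\zeta\in L^2([0,1],H)$,*

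$$D^2L_i(\bar v^i_t)[\zeta,\zeta]\ge-C\min(Y,1/t)\,[\zeta]_i^2.$$

*Proof.* If $y_i=0$, the Hessian is nonnegative. Otherwise, drop the index $i$ and the bars, and put $p(s)=\rho(s\theta)/\rho(\theta)\le1$. The first variation $\eta$ of the trajectory solves $\partial_s\eta=Dv\,\eta+\zeta$ with $\eta(0)=0$. Pairing the second variation with $q$ gives

$$D^2L[\zeta,\zeta]=|B\eta(1)|^2-(|y|-X)\,\mathcal J,\qquad \mathcal J=\int_0^1p\,e\cdot\big(D^2v[\eta,\eta]+2D\zeta\,\eta\big)\,ds.$$

We claim that $\mathcal J\le C[\zeta]^2/f(X)$.

Write $\eta=\eta_\parallel e+\eta_\perp$ with $\eta_\perp\perp e$. Then $\partial_s(p\eta_\parallel)=p\,e\cdot\zeta$, and $\partial_s\eta_\perp$ is the component of $\zeta$ orthogonal to $e$. From (6) and $V'=f-G$ we get $\frac d{d\theta}(\rho\,V\circ\chi)=\rho^2$, so $\int_0^sp^2=sp(s)^2/f(\xi_s)$. By the Cauchy-Schwarz inequality,

$$\eta_\parallel(s)^2\le\frac s{f(\xi_s)}[\zeta]^2,\qquad|\eta_\perp(s)|\le[\zeta].$$

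The Hessian of the Gaussian at $\lambda e$, applied to $\eta$, equals $k(\lambda)\big((\lambda^2-1)\eta_\parallel^2-|\eta_\perp|^2\big)$. Since $(\lambda^2-1)k(\lambda)\le1$ and $U\le Cf$, formula (11) gives

$$e\cdot D^2v[\eta,\eta]\le\frac{U(\xi_s)\eta_\parallel^2-V(\xi_s)|\eta_\perp|^2}s\le C[\zeta]^2-\frac{V(\xi_s)}s|\eta_\perp|^2.$$

These estimates prove the claim when $X\le1$.

When $X\ge1$, we use $sp=(fV)(\xi_s)/(fV)(X)$ and $d\xi_s=V(\xi_s)\,ds/s$. By Lemma 1, each of the quantities

$$\int_0^1p\,ds=\frac{U(X)}{(fV)(X)},\qquad \frac{sp}{f(\xi_s)}=\frac{V(\xi_s)}{(fV)(X)},\qquad \frac{sp}{V(\xi_s)}=\frac{f(\xi_s)}{(fV)(X)}$$

is at most $C/f(X)$. Completing the square in $|\eta_\perp|$, we conclude that

$$\mathcal J\le[\zeta]^2\left(C\int_0^1p\,ds+2\Big(\int_0^1p\,\frac{sp}{f(\xi_s)}\,ds\Big)^{1/2}+\sup_s\frac{sp}{V(\xi_s)}\right)\le\frac{C[\zeta]^2}{f(X)}.$$

Finally, $(|y|-X)/f(X)\le Y$. Since $|y|-X$ decreases, (10) also gives $t(|y|-X)\le U(X)\le Cf(X)$. ∎

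**Theorem 3.** *Let $k$ be Gaussian, $Y\ge1$ and $|y_i|\le Y$ for all $i$. There is an absolute constant $C$ such that, if $\delta^2\ge C(Y+\log N)$, the solution of (5) satisfies*

$$|z_i(t,s)-\bar z_i(t,s)|\le e^{-Y}\qquad\text{for all } i,\ s\in[0,1],\ t\le e^{3Y}.$$

*In particular, $|h_i(t)|\le4\log(1+Yt)+C$ on this time interval.*

*Proof.* Here $\|\cdot\|$ is the norm of $L^2([0,1],H)$. Let $\zeta=v-\sum_i\bar v^i$.

For each $s$, we can write $|\zeta(s,\bar z_i)|=\langle\zeta(s),g_i\rangle_H$, where $g_i$ is a unit vector times the kernel centered at $\bar z_i$. The $g_i$ have norm one, and their mutual inner products are at most $Ce^{-\delta^2/8}\le1/N$ in absolute value. Their Gram matrix thus has norm at most $2$. The same argument applies to $|D\zeta(s,\bar z_i)|$, using directional derivatives of the kernel. Hence

$$\sum_i[\zeta]_i^2\le4\|\zeta\|^2. \tag{13}$$

Let $\mathcal T_i$ be the unit neighborhood of $I_i$, and define $|g|_i=\int_0^1\|g(s)\|_{C^3(\mathcal T_i)}\,ds$, with derivatives measured in operator norm. The reproducing property gives $|g|_i\le C\|g\|$, independently of the dimension. The total weight of the bumps in (11) is

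$$\int_0^1\frac{U(\xi_s)}s\,ds=\int_0^X\frac UV\,d\xi\le CY,$$

where we used $V\ge k(1)U$ on $[0,1]$ and Lemma 1 beyond. Consequently $|\bar v^i|_i\le CY$, and $|\bar v^j|_i\le CYe^{-\delta^2/8}$ for $j\ne i$.

Grönwall's lemma, applied to (1) and its variational equations, gives an absolute $C_1$ with the following property. If $|g|_i\le e^{-C_1Y}$, then the $i$-th trajectory of $\bar v^i+g$ stays within $e^{C_1Y}|g|_i$ of $\bar z_i$. Moreover, the second and third differentials of $L_i$ at $\bar v^i+g$ are bounded by $e^{C_1Y}$ for the seminorm $|\cdot|_i$.

Put $\varepsilon=N^{-1}e^{-C_2Y}$, with $C_2$ large compared with $C_1$. We have $\dot\zeta=-\sum_i\big(\nabla L_i(v)-\nabla L_i(\bar v^i)\big)$. As long as $\|\zeta\|\le\varepsilon$, Taylor's formula, Lemma 2 and (13) give

$$\frac d{dt}\|\zeta\|\le C\min(Y,1/t)\|\zeta\|+CNe^{C_1Y}\Big(\|\zeta\|^2+NYe^{-\delta^2/8}\Big).$$

The quadratic term is at most $e^{-3Y}\|\zeta\|$, and $\int_0^{e^{3Y}}\min(Y,1/t)\,dt\le CY$. Thus, for $t\le e^{3Y}$,

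$$\|\zeta\|\le N^2e^{CY}e^{-\delta^2/8}<\varepsilon,$$

by the hypothesis on $\delta$. The bound $\|\zeta\|\le\varepsilon$ therefore persists on the whole interval. The trajectory estimate and (12) conclude the proof. ∎

**Remark.** For the Gaussian kernel $K<1$, so every error is at most $2e^{-Y}$ at time $e^{3Y}$. If all labels have norm $Y$, the time needed to divide the risk by four is thus $e^{\Theta(Y)}$. Yet the frozen model contains an interpolant with $\|v\|^2\le2NY^2$. It moves the states at constant speed along the segments $I_i$, where the kernel matrix is at least $\frac12\mathrm{Id}$.

## 3 Convergence analysis with trained features

We return to the time scale of (3). We will use the following consequence of (4). If $\|\dot\omega\|\ge m|r|$ on a time interval, then on that interval

$$\dot L\le-2m^2L,\qquad \frac d{dt}|r|\le-m\|\dot\omega\|. \tag{14}$$

Such a P-Ł inequality thus gives both exponential decay of the risk and a bound on the length of the trajectory.

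### 3.1 A symmetry of the lifted architecture

One can change basis in the output coordinates by acting on $u$ with a matrix and on $w$ with its inverse transpose. This requires no homogeneity of $\sigma$, but it does require $w$ to be trained. The infinitesimal form of this symmetry bounds the gradient from below without using Grönwall's lemma in depth.

**Lemma 3.** *Along the full flow, for every $M\in\mathbb R^{d'\times d'}$,*

$$\Big|\sum_ir_i\cdot Mh_i\Big|\le\big(\|MBu\|^2+\|M^\top Bw\|^2\big)^{1/2}\|\dot\omega\|.$$

*Proof.* Put $\tilde M=B^\top MB$. By (1), (2) and (3),

$$\partial_s\sum_iq_i\cdot\tilde Mz_i=\mathbb E\big[\dot u\cdot\tilde Mu-w\cdot\tilde M\dot w\big].$$

The sum on the left vanishes at $s=0$, because $BA=0$, and equals $\sum_ir_i\cdot Mh_i$ at $s=1$. Integrate and apply the Cauchy-Schwarz inequality. ∎

### 3.2 Convergence for symmetric datasets

We call a dataset *symmetric* if there is a subgroup of $O(d)\times O(d')$ such that:

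- it permutes the pairs $(x_i,y_i)$ transitively;
- the stabilizer of $(x_1,y_1)$ fixes no vector of $\mathbb R^{d'}$ other than the multiples of $y_1$.

A single sample is symmetric. So is a hypercube labeled by $Y$ times the parity, which has $N=2^d$ points.

**Theorem 4.** *Consider a symmetric dataset with nonzero labels, and suppose that $\nu$ is invariant under orthogonal transformations of $w^0$. With $a_i^0=w^0\cdot Ax_i+b^0$, put*

$$\lambda=\frac{\mathbb E\big|\sum_i\sigma(a_i^0)y_i\big|^2}{\sum_i|y_i|^2},\qquad\Lambda=1+(\mathbb E|w^0|^2)^{1/2}+\max_i|x_i|.$$

*If $\lambda>0$, the full flow converges and, for an absolute constant $c$,*

$$L(t)\le L(0)\exp\Big(-\frac{c\lambda^2}{N\Lambda^4}\,t\Big).$$

*In particular, the rate does not depend on the size of the labels.*

*Proof.* By uniqueness the outputs are equivariant, so $h_i=g(t)y_i$ for a scalar $g$. We may assume $r\ne0$, so that $g<1$ by continuity. Put

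$$|y|^2=\sum_i|y_i|^2,\qquad P=|y|-|r|=g|y|,\qquad \ell(t)=\int_0^t\|\dot\omega\|.$$

By (4), $\dot P=\|\dot\omega\|^2/|r|$. Lemma 3 with $M=\mathrm{Id}$ gives

$$\frac{\|\dot\omega\|}{|r|}\ge\frac P{\Lambda+\ell}. \tag{15}$$

Hence $\dot P\ge P\dot\ell/(\Lambda+\ell)$, so the right-hand side of (15) is nondecreasing. It remains to bound it from below at one time.

While $\Lambda\ell\le1$, we have

$$|z_i-Ax_i|\le\ell,\qquad \|a_i-a_i^0\|\le C\Lambda\ell,\qquad \int_0^1|DF_s(z_i)|\,ds\le\Lambda\ell.$$

The last bound gives $|q_i-B^\top r_i|\le C\Lambda\ell|r_i|$. Therefore

$$\Big\|\dot u-\sum_i\sigma(a_i^0)B^\top r_i\Big\|\le C\Lambda\ell\sqrt N\,|r|.$$

The sum has norm $\sqrt\lambda\,|r|$, and $\lambda\le N$. Thus $\|\dot\omega\|\ge\frac12\sqrt\lambda\,|r|$ as long as $\ell\le\ell_0:=c\sqrt{\lambda/N}/\Lambda$.

If $\ell$ reaches $\ell_0$, then $P\ge\frac12\sqrt\lambda\,\ell_0$ at that time. By (15) and monotonicity, $\|\dot\omega\|\ge c\lambda|r|/(\sqrt N\Lambda^2)$ at all times. We conclude with (14). ∎

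For example, fix the four inputs of XOR, with labels $\pm Y$, and cosine features as in Corollary 1. Then $\lambda=1/2$. As $Y\to\infty$, halving the risk takes bounded time for the full flow and time $e^{\Theta(Y)}$ for the frozen flow.

### 3.3 Convergence for nearly orthogonal datasets

We now remove the symmetry assumption. The proof shows that most pre-activations quickly lock onto extrema of the cosine and stay there while the states move. The residuals then have almost no slope at the states, so the contraction of Theorem 2 does not develop. Once the outputs are robustly linearly independent, Lemma 3 takes over.

**Theorem 5.** *There is an absolute constant $C_0$ with the following property. Let $Y\ge1$, $n\ge\max(2,N,Y)$ and $\gamma\ge n^{C_0}$. Assume that for all $i,j$,*

$$|\gamma^{-2}x_i\cdot x_j-\mathbf 1_{i=j}|\le n^{-C_0},\qquad|Y^{-2}y_i\cdot y_j-\mathbf 1_{i=j}|\le n^{-C_0}.$$

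*Then the full flow with Gaussian features converges, and $L(t)\le2L(0)e^{-t/32}$ for all $t\ge0$.*

*Proof.* Put $\varepsilon=n^{-C_0/10}$, $t_0=\varepsilon^8$ and $T=\log(5\sqrt N)$. In this proof, $O(\cdot)$ hides factors $n^C$, where $C$ is absolute and independent of $C_0$. In particular $N$, $Y$ and $e^T$ are $O(1)$. We take $C_0$ so large that each of the finitely many such factors is negligible compared with $\varepsilon^{-1/2}$.

*Part 1: Setup.* We may assume $d=d'=N$. Indeed, solve the system in $\operatorname{span}(x_i)\times\operatorname{span}(y_i)$ and keep the orthogonal component of $w^0$ fixed. This component is centered and independent of the rest, so it does not contribute to (2), and we obtain the solution of the original system.

Polar decomposition gives an orthonormal basis $(e_i)$ of the output coordinates with $B^\top y_i=Ye_i+O(\varepsilon^{10})$.

Let $m_i$ be the integer nearest to $a_i^0/\pi$, and let $\tau_i=(-1)^{m_i}$ be the sign of $\cos a_i^0$. For $i\ne j$, the Fourier series of the square wave gives

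$$\mathbb E[\tau_i\tau_j]=\frac8{\pi^2}\sum_{l\ge1\text{ odd}}l^{-2}e^{-l^2|x_i-x_j|^2/2}=O(\varepsilon^3). \tag{16}$$

Define

$$\tilde z_i(t,s)=Ax_i+\int_0^s\mathbb E[\tau_iu]\,ds',\qquad\bar w=1+|w^0|+\int_0^T|\dot w|\,dt.$$

By (4), $\|\bar w\|=O(1)$. We call a neuron $(s,w^0,b^0)$ *good* if $\bar w\le\varepsilon^{-3/2}$ and $|\cos a_i^0|\ge\varepsilon^3$ for all $i$. The other neurons have measure $O(\varepsilon^3)$.

Let $[0,T']\subset[0,T]$ be the largest interval on which, for all $i$ and $s$,

$$|q_i-Ye^{-t}e_i|\le\varepsilon,\qquad|z_i-\tilde z_i|\le\varepsilon^2. \tag{17}$$

On this interval $q_i=O(1)$, so $u=O(t)$ pointwise and $\partial_t\tilde z_i=O(1)$. It follows that $z_i-Ax_i$, $\tilde z_i-Ax_i$ and $\int_0^1|DF_s(z_i)|\,ds$ are all $O(t)$. For $t\le t_0$, both quantities in (17) are therefore $O(t_0)$. In particular $T'>t_0$.

Set $(\alpha,\alpha')=(t_0,t_0)$ for $t\le t_0$, and $(\alpha,\alpha')=(\varepsilon,\varepsilon^2)$ afterwards. The two quantities in (17) are then $O(\alpha)$ and $O(\alpha')$ on $[0,T']$.

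*Part 2: Good neurons lock.* Fix a good neuron and put

$$\varphi_i=w\cdot\tilde z_i+b-m_i\pi,\qquad u_i=\tau_i\,u\cdot e_i,\qquad g_i=\tau_i\,u\cdot q_i.$$

We have $a_i-m_i\pi=\varphi_i+O(\bar w\alpha')$ and $z_j\cdot\tilde z_i+1=\gamma^2(\mathbf 1_{i=j}+O(\varepsilon^{10}))$. Hence (3) gives

$$\begin{aligned}
\dot u_i&=Ye^{-t}\cos\varphi_i+O(\alpha+\bar w\alpha'),\\
g_i&=Ye^{-t}u_i+O(t\alpha),\\
\dot\varphi_i&=-\gamma^2\big(g_i\sin\varphi_i+O(t\bar w\alpha')\big)+O(\bar w).
\end{aligned} \tag{18}$$

First let $t\le t_0$. Initially $|\varphi_i|<\pi/2$ and $\cos\varphi_i\ge\varepsilon^3$. As long as $\cos\varphi_i\ge\varepsilon^3/2$, (18) gives $\dot u_i\ge\varepsilon^3/3$ and $g_i\ge\varepsilon^3t/4$. Since $|\sin\varphi_i|\ge|\varphi_i|/2$,

$$\frac d{dt}|\varphi_i|\le-\frac{\gamma^2\varepsilon^3t}8\big(|\varphi_i|-O(\varepsilon^{7/2})\big)+O(\varepsilon^{-3/2}).$$

Integrating, we get

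$$|\varphi_i(t)|\le|\varphi_i(0)|e^{-\gamma^2\varepsilon^3t^2/16}+O(\varepsilon^{7/2}).$$

The condition on $\cos\varphi_i$ therefore persists up to $t_0$. Since $\gamma^2\varepsilon^3t_0^2\ge\varepsilon^{-1}$, we have $\varphi_i=O(\varepsilon^{7/2})$ on $[t_0/2,t_0]$. By (18), $u_i(t_0)\ge t_0/3$.

Now let $t\in[t_0,T']$. As long as $|\varphi_i|\le1$, (18) gives $u_i\ge e^{-T}t/3$ and $g_i\ge e^{-2T}t/4$. Since $\gamma^2t\ge\varepsilon^{-12}$,

$$\frac d{dt}|\varphi_i|\le-\frac{\gamma^2e^{-2T}t}8\big(|\varphi_i|-O(\bar w\varepsilon^2)\big).$$

Thus $\varphi_i=O(\bar w\varepsilon^2)=O(\varepsilon^{1/2})$, and the condition $|\varphi_i|\le1$ persists. For every good neuron we have shown that

$$a_i-m_i\pi=O(\bar w\varepsilon^2)\qquad\text{on }[t_0,T'].$$

*Part 3: The bounds (17) hold up to time $T$.* Integrate separately over the good neurons and their complement. For $t\in[t_0,T']$ this gives

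$$\int_0^1\mathbb E|\cos a_i-\tau_i|\,ds=O(\varepsilon^3),\qquad\int_0^1\mathbb E\big[|w||\sin a_i|\big]\,ds=O(\varepsilon^{3/2}). \tag{19}$$

The first estimate implies $z_i-\tilde z_i=O(\varepsilon^3)$. The second, together with (2), implies $q_i=B^\top r_i+O(\varepsilon^{3/2})$.

Put $\tilde r_i=y_i-B\tilde z_i(t,1)=r_i+O(\varepsilon^3)$. By (16) and (19),

$$\frac d{dt}\tilde r_i=-\sum_j\int_0^1\mathbb E[\tau_i\cos a_j]\,Bq_j\,ds=-\tilde r_i+O(\varepsilon^{3/2}).$$

Since $\tilde r_i(t_0)=y_i+O(t_0)$, we obtain $r_i=e^{-t}y_i+O(\varepsilon^{3/2})$. Both inequalities in (17) are thus strict at $T'$, so $T'=T$. Moreover,

$$L(t)\le2L(0)e^{-2t}\ \text{ on }[0,T],\qquad|r(T)|<Y/4.$$

*Part 4: A P-Ł inequality after time $T$.* By (17) and (19), for $t\in[t_0,T]$,

$$\Big\|\dot u-Ye^{-t}\sum_i\tau_ie_i\Big\|=O(\varepsilon).$$

Consequently $u_T=Y(1-e^{-T})\sum_i\tau_ie_i+O(\varepsilon)$ in $L^2$, and $\int_0^T\|\dot u\|^2=L(0)-L(T)+O(\varepsilon)$. Comparing with (4) gives $\|w_T-w^0\|=O(\varepsilon^{1/2})$.

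If $|M|_F=1$, it follows using (16) that $\|MBu_T\|\le Y+O(\varepsilon)$ and $\|M^\top Bw_T\|\le1+O(\varepsilon^{1/2})$. With $\ell(t)=\int_T^t\|\dot\omega\|$, Lemma 3 therefore gives, for $t\ge T$ and every $M$,

$$\Big|\sum_ir_i\cdot Mh_i\Big|\le|M|_F\,(2Y+\ell)\,\|\dot\omega\|.$$

Since $|r(t)|<Y/4$, the matrix with columns $h_i$ has smallest singular value at least $Y/2$. We can thus choose $M$ with $Mh_i=r_i$ for all $i$ and $|M|_F\le2|r|/Y$. This yields $\|\dot\omega\|\ge|r|/8$ as long as $\ell\le2Y$.

By (14), $\ell\le8|r(T)|<2Y$ during that time. The inequality thus holds for all $t\ge T$. Hence the trajectory has finite length and $\dot L\le-L/32$. ∎

*Proof of Theorem 1.* We may assume $C_0\ge1$. Take $a=1/(4C_0)$, $n=d^a$ and $\gamma=\sqrt d$. By Bernstein's inequality, concentration on the sphere and a union bound, both normalized Gram matrices are entrywise within $d^{-1/4}=n^{-C_0}$ of the identity with probability at least $1-CN^2e^{-c\sqrt d}$. On this event, Theorem 5 gives the second statement.

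On the same event, $\delta^2\ge d\ge C(Y+\log N)$ for large $d$. For $t\le e^{Y/10}$, Theorem 3 gives $|h_i(t)|\le4\log(1+Yt)+C\le Y/2$. This is the first statement. ∎

### 3.4 Convergence for arbitrary datasets with localized units

The framework of [BPV24] allows general feature maps. We finally consider

$$F_s(z)=\mathbb E[u\,\psi(z-w)],$$

where the inner weight $w$ is the center of the unit. Let $\psi$ be smooth, nonzero, radial and radially nonincreasing, with $0\le\psi\le1$. Assume that its support is a ball of radius less than $\delta/2$. Let $w^0$ be uniform on a ball $Q$, of volume $|Q|$, that contains the disjoint tubes $\mathcal T_i=I_i+\operatorname{supp}\psi$. Starting from $u=0$, the full flow is

$$\dot u=\sum_i\psi(z_i-w)q_i,\qquad\dot w=-\sum_i(u\cdot q_i)\nabla\psi(z_i-w).$$

**Theorem 6.** *There are constants $c,C$, depending only on $\psi$, such that for every dataset as above and all $t\ge0$:*

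1. *the frozen flow satisfies $|h_i(t)|\le C\log(2+|y_i|t)$ for all $i$;*
2. *the full flow converges and satisfies $L(t)\le L(0)e^{-ct/|Q|}$.*

For fixed inputs and $Y=\max_i|y_i|\to\infty$, the volume $|Q|$ can be taken polynomial in $Y$. Halving the risk then takes polynomial time for the full flow, and time at least $e^{cY}$ for the frozen flow.

*Proof.* With frozen centers, the kernel between a point $z'\in I_i$ and any $z$ is $|Q|^{-1}(\psi*\psi)(z-z')$. The function $\psi*\psi$ is smooth, radial and radially nonincreasing, and it vanishes beyond distance $\delta$. Corollary 1 applies after multiplying time by $|Q|^{-1}\int\psi^2\le1$. This gives the first statement.

For the full flow, first consider sample $i$ alone, with $y_i\ne0$, and keep only the centers that start in $\mathcal T_i$. Put $e=B^\top y_i/|y_i|$. By uniqueness and symmetry about the line containing $I_i$, the state stays on this line, and $q$ and $u$ are multiples of $e$.

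Let $X=e\cdot z(1)$. Then $X\le|y_i|$, because the flow is stationary when equality holds. The adjoint equation preserves the sign of $q\cdot e$, so $q\cdot e\ge0$ and $u\cdot e\ge0$. Thus $z(s)$ moves monotonically within $I_i$. Each center moves toward a point of $I_i$, so it stays in the convex set $\mathcal T_i$. Centers outside $\mathcal T_i$ do not interact with this sample. The solutions for the separate samples therefore combine into the solution of the whole system, and it suffices to treat one sample.

For one sample, the adjoint equation reads $\partial_sq=\mathbb E[\dot w]$. Hence $|q(s)-q(1)|\le\|\dot w\|$. Also $\langle\dot u,u\rangle=\int_0^1q\cdot\partial_sz\,ds$. With $\ell(t)=\int_0^t\|\dot\omega\|$, we get

$$|r|X=\int_0^1q(1)\cdot\partial_sz\,ds\le\|u\|\|\dot u\|+X\|\dot w\|\le(\ell+X)\|\dot\omega\|. \tag{20}$$

By (4), $dX/d\ell=\|\dot\omega\|/|r|$. So (20) implies that $\ell/X-\log X$ is nonincreasing.

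Put $m=|Q|^{-1/2}$. As in the proof of Theorem 4, for $\ell\le1$,

$$\|\dot u\|\ge\Big(m\big(\textstyle\int\psi^2\big)^{1/2}-C\ell\Big)|r|.$$

Thus $\|\dot\omega\|\ge cm|r|$ until $\ell$ reaches $\ell_0=cm$, at which time $X\ge cm\ell_0$. From then on,

$$\frac\ell X\le\frac Cm+\log\frac{C|y_i|}{m^2}\le\frac Cm,$$

because $|Q|\ge|\mathcal T_i|\ge c(1+|y_i|)$. By (20), $\|\dot\omega\|\ge cm|r|$ at all times. We conclude with (14). ∎

## 4 Conclusion

We showed that the two models of [BPV22] and [BPV24], which satisfy similar local convergence theorems, can have exponentially different training times. With frozen features, the states move away from the updates that drive them, and the resulting contraction suppresses the gradient. Training the inner weights provides P-Ł inequalities that remain effective far from the initialization. In particular, no argument that applies equally to both flows can give a subexponential training time in this regime.

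The results have the following limits, which suggest further questions.

- For perceptron blocks, fast convergence is proved for symmetric and for nearly orthogonal data. We do not know whether the full flow can be exponentially slow on other datasets.
- The lower bounds use radial, translation-invariant kernels and a fixed readout. They do not cover ReLU features or a trained readout.
- The threshold $1/3$ is sharp, but we have not treated the case $\beta=1/3$ or determined the exact exponential growth rate of $f$.
- We work with gradient flow at infinite depth. At finite depth, the concentration described in (12) must stop at the scale of one layer. It would be interesting to determine how the training time then depends on the depth.

## A Well-posedness of the gradient flow equations

The appendix of [BPV24] treats compactly supported initializations. We need to allow Gaussian ones.

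**Proposition 1.** *The flows of Definition 1 and Section 3.4 have a unique global solution such that $\omega_t-\omega_0$ is bounded in $L^\infty$ on bounded time intervals. This solution satisfies (4).*

*Proof.* The set $\{\|\omega-\omega_0\|_\infty\le R\}$ is closed in $L^2$. On this set, $z_i$ and $q_i$ are uniformly bounded, and hence the right-hand side of (3) is bounded in $L^\infty$. For two parameters in this set,

$$|a_i-a_i'|\le C_R\big(|\omega-\omega'|+(1+|w^0|)|z_i-z_i'|\big).$$

Since $\mathbb E|w^0|^2<\infty$, Grönwall's lemma applied to (1) and then to (2) gives

$$\sup_s\big(|z_i-z_i'|+|q_i-q_i'|\big)\le C_R\|\omega-\omega'\|.$$

The right-hand side of (3) is therefore Lipschitz for the $L^2$ norm on this set. Picard iteration gives a unique local solution, which satisfies (3) for almost every neuron. Differentiating (1) in $t$ and pairing with (2) gives (4).

By (4), $\|\omega_t-\omega_0\|\le\sqrt{tL(0)}$. On a bounded time interval, this bounds $z_i$ and $\int_0^1|DF_s(z_i)|\,ds\le\|u\|\|w\|$, hence also $q_i$. Equation (3) then bounds $u$, and in turn $(w-w^0,b-b^0)$, in $L^\infty$. The solution is thus global.

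The same proof applies to the frozen flow. It also applies to localized units, since $\psi$ and its derivatives are bounded. ∎
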